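# ON THE LIMITING TRADE-OFF BETWEEN MEAN AND DISPERSION FOR SUBSTITUTES OF THE INVERSE OF A SINGULAR WISHART MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $p\times p$ Wishart matrix with $n<p$ degrees of freedom has no inverse, and the Moore-Penrose inverse is one of many possible substitutes. This article studies what an arbitrary substitute can achieve. For all $n$, $p$ and every scale matrix $\Sigma$ with distinct eigenvalues, the dispersion of an orthogonally equivariant estimator is bounded from below by the divided differences of its mean at that single $\Sigma$. Now let $aI_p\le\Sigma\le I_p$ with $0<a<1$ fixed, and let $p/n\to c\in[1,\infty)$. The inequality then yields a necessary and sufficient condition for continuous Löwner bounds on mean and dispersion to be asymptotically attainable by some estimator, equivariant or not. In particular, the least worst-case dispersion among estimators of $\Sigma^{-1}$ with relative bias at most $\varepsilon$ converges to the value of an extremal problem in a Hardy space. As $\varepsilon\to0$, this value is of order $\varepsilon^{-2\gamma}$ if $c>1$, where $\gamma$ is a ratio of elliptic integrals, and of order $\log(1/\varepsilon)$ if $c=1$.

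**Key words.** Bias-variance trade-off, Divided difference, Hardy space, Moore-Penrose inverse, Wishart matrix.

**AMS subject classifications.** 15A09, 62H12, 62C20, 30H10.

## 1. Introduction

Only real matrices are considered, and $'$ stands for transposition. Let $X\sim N_{p,n}(0,\Sigma,I_n)$ with $\Sigma>0$, so that $W=XX'\sim W_p(\Sigma,n)$. Many procedures, for instance linear discriminant analysis, need an estimator of $\Sigma^{-1}$. For $n>p+3$, the matrix $(n-p-1)W^{-1}$ is unbiased and has finite dispersion. For $p>n$ it is customary to use the Moore-Penrose inverse $W^+$ instead.

Cook and Forzani [3] computed the mean and dispersion of $W^+$ for $\Sigma=I_p$. Imori and von Rosen [8] bounded them for general $\Sigma$. They remarked that the grounds for the substitution are often unclear, and concluded from their bounds that the hardest case is $p$ near $n$. Bodnar and Parolya [2] later found the limits of weighted traces of powers of $W^+$. These results describe one particular substitute. The question behind them is addressed here: how close to $\Sigma^{-1}$ can the mean of any estimator be, and at what cost in dispersion?

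An *estimator* is a measurable function $T$ of $X$ whose values are symmetric $p\times p$ matrices. Conditioning on the sufficient statistic $W$ preserves the mean and does not increase the dispersion, so the optimal values below are the same for functions of $W$. Put $Z=\Sigma^{1/2}T\Sigma^{1/2}$ and

$$B[T]=E[Z]-I_p,\qquad V[T]=E[(Z-E[Z])^2].\tag{1.1}$$

Write $D[\bullet]$ for variances and dispersion matrices. Then $\operatorname{tr}V[T]=\operatorname{tr}\{(\Sigma\otimes\Sigma)D[T]\}$. Moreover, for $\delta=\Sigma^{1/2}u$ one has $u'V[T]u=\operatorname{tr}\{\Sigma D[T\delta]\}$, which measures the variability of the discriminant direction $T\delta$.

Fix $0<a<1$ and let $\mathcal S=\{\Sigma:aI_p\le\Sigma\le I_p\}$, where $\le$ is the Löwner ordering. An estimator has *relative bias at most* $\varepsilon$ if

$$(1-\varepsilon)\Sigma^{-1}\le E[T]\le(1+\varepsilon)\Sigma^{-1}\quad\text{for all }\Sigma\in\mathcal S.\tag{1.2}$$

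Let $\mathcal V_{n,p}(\varepsilon)$ be the infimum, over all such $T$, of $\sup_{\Sigma\in\mathcal S}\lambda_1(V[T])$, where $\lambda_1$ is the largest eigenvalue. Theorem 3.6 states that, for fixed $\varepsilon>0$, $n\to\infty$ and $p/n\to c\in[1,\infty)$, this quantity converges to

$$v_c(\varepsilon)=\inf\Big\{\sum_{k\ge1}c^kh_k^2:\ h(x)=\sum_{k\ge0}h_k(x-1)^k,\ \ \max_{a\le x\le1}|xh(x)-1|\le\varepsilon\Big\}.\tag{1.3}$$

The same constant appears if dispersion is measured in the ordering used in [8]. More generally, Theorem 3.5 characterizes, in the same regime, all asymptotically attainable bounds $f_-(\Sigma)\le E[T]\le f_+(\Sigma)$ and $V[T]\le v(\Sigma)$ with continuous $f_\pm$ and $v$. Theorems 3.7 and 3.8 give the behaviour for small $\varepsilon$, and Corollary 3.9 treats averages of estimators from independent samples.

The lower bounds all come from Theorem 3.1, a finite-sample inequality. The mean of an equivariant estimator at one $\Sigma$ with distinct eigenvalues consists of only $p$ numbers. Nevertheless, these numbers determine the mixed derivative of the mean along every path of off-diagonal entries, and those derivatives are enough to give a bound which is asymptotically sharp.

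Earlier work is as follows. Low [12] determined exact bias-variance trade-offs for functionals in Gaussian white noise, and Derumigny and Schmidt-Hieber [5] developed general lower bounds. The effect of inversion bias on averaging is studied in [4]. Higher-order bias reduction for functions of a covariance matrix is developed in [9, 11], with bounds that are informative when $p$ is small relative to $n$.

Several tools used below are borrowed. The use of higher derivatives of the likelihood is due to Bhattacharyya [1]. Estimating polynomials in $\Sigma$ without bias, and combining this with polynomial approximation of $1/x$ when $p>n$, is the method of Kong and Valiant [10]. Closest to Theorem 3.7 is the work of Lu [13] on a linear functional in a linear model of proportional dimension. There the bias is controlled by a holomorphic function on the spectral interval and the variance by the same function on a surrounding contour, and the two are balanced by means of a harmonic function. The mechanism behind the exponent $\gamma$ is therefore not new. The contributions here are the finite-sample inequality and the exact limiting trade-off over all matrix estimators.

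For comparison, the known result for $W^+$ is recorded in the present notation.

**Proposition 1.1.** (Cook and Forzani [3]) *Let $\Sigma=I_p$, $p>n+3$ and $T=n^{-1}p(p-n-1)W^+$. Then $E[T]=I_p$ and*

$$V[T]=\Big\{\frac{p(p-1)(p-n-1)}{n(p-n)(p-n-3)}-1\Big\}I_p .$$

For $c>1$ the factor tends to $c^2/(c-1)-1$, which diverges as $c\downarrow1$. In contrast, $v_c(\varepsilon)$ is finite at $c=1$ and nondecreasing in $c$. On $\mathcal S$, and at a fixed level of bias, the blow-up near $p=n$ is thus a property of $W^+$ and not of the estimation problem.

## 2. Preparation

Put $(n)_j=n(n-1)\cdots(n-j+1)$ and $n^{[j]}=n(n+2)\cdots(n+2j-2)$. The divided difference $h[x_0,\dots,x_j]$ is symmetric in its arguments. For $h(x)=x^k$ it equals the sum of all monomials of degree $k-j$ in $x_0,\dots,x_j$. The function $z\mapsto h[x,z]$ is written $h[x,\cdot]$. The symbol $h[x,1^j]$ means that the argument $1$ occurs $j$ times. Thus $h[x,1^j]$ is the coefficient of $(z-1)^{j-1}$ in $h[x,z]$.

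**Definition 2.1.**

(i) An estimator is *equivariant* if $T(\Gamma X)=\Gamma T(X)\Gamma'$ for all orthogonal $\Gamma$.

(ii) For $c\ge1$, $\mathcal H_c$ is the space of series $h(z)=\sum_{k\ge0}h_k(z-1)^k$ with real coefficients and $\|h\|_c^2=\sum_{k\ge0}c^kh_k^2<\infty$. For $h\in\mathcal H_c$ and $x\in[a,1]$, put

$$|h|_c^2=\sum_{k\ge1}c^kh_k^2,\qquad q_c(h;x)=cx^2\|h[x,\cdot]\|_c^2=x^2\sum_{j\ge1}c^jh[x,1^j]^2 .$$

The norm is that of the Hardy space of the disc $|z-1|<\sqrt c$. This disc contains $[a,1]$, so $h[x,\cdot]\in\mathcal H_c$, and convergence in $\mathcal H_c$ implies uniform convergence on $[a,1]$.

If $T$ is equivariant, then $E[T]$ and $V[T]$ commute with the reflection $I_p-2uu'$ for each unit eigenvector $u$ of $\Sigma$. Hence both are diagonal when $\Sigma$ is.

**Lemma 2.2.** *Let $E[\operatorname{tr}T^2]$ be bounded on $\mathcal S$, and put $T^\circ(X)=\int\Gamma'T(\Gamma X)\Gamma\,d\Gamma$, where $d\Gamma$ is Haar probability measure on the orthogonal group. Then $T^\circ$ is equivariant and, for $\Sigma\in\mathcal S$,*

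$$E_\Sigma[T^\circ]=\int\Gamma'E_{\Gamma\Sigma\Gamma'}[T]\Gamma\,d\Gamma,\qquad V_\Sigma[T^\circ]\le\int\Gamma'V_{\Gamma\Sigma\Gamma'}[T]\Gamma\,d\Gamma .$$

*The inequality also holds with $B[\bullet]^2$ in place of $V[\bullet]$.*

*Proof.* Set $T^\circ=0$ on the invariant null set where the integral does not exist. Equivariance follows from the invariance of $d\Gamma$. The matrix $\Gamma X$ has scale matrix $\Gamma\Sigma\Gamma'$, and $\Gamma\Sigma^{1/2}=(\Gamma\Sigma\Gamma')^{1/2}\Gamma$. Now use Fubini's theorem, and Jensen's inequality for the convex function $M\mapsto u'M^2u=\|Mu\|^2$ of a symmetric matrix. □

A *walk* of length $j$ from $r$ to $s$ is a sequence of indices $i=(i_0,\dots,i_j)$ with $i_0=r$ and $i_j=s$. It is a *path* if the indices are distinct. Its $j$ steps $(i_{l-1},i_l)$ are regarded as labelled objects, each with two labelled ends. Let $e(i)$ be the number of ways to order and orient these steps so that they again form a walk from $r$ to $s$. The next lemma will be applied once to the rows of $X$ and once to its columns.

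**Lemma 2.3.** *Let $g\sim N_m(0,I_m)$, let $\xi_1,\dots,\xi_j$ be independent copies of $gg'-I_m$, and let $H$ be a symmetric function on $\{1,\dots,m\}^{j+1}$. Put*

$$M_{rs}=\sum_\pi\sum_iH(i)\prod_{l=1}^j(\xi_{\pi(l)})_{i_{l-1}i_l},$$

*where $\pi$ runs over the permutations of $\{1,\dots,j\}$ and $i$ over the walks of length $j$ from $r$ to $s$. Then*

$$E[M_{rs}^2]=j!\sum_ie(i)H(i)^2,\qquad e(i)\le E[g_{i_0}^2\cdots g_{i_j}^2].$$

*Proof.* One has $E[(\xi_1)_{kl}(\xi_1)_{k'l'}]=\delta_{kk'}\delta_{ll'}+\delta_{kl'}\delta_{lk'}$. Expand $E[M_{rs}^2]$ and fix $\pi$ and $i$ in the first factor. The terms which remain correspond to the $e(i)$ rearrangements of $i$.

Attach one extra end, marked "start", to $r$, and one, marked "finish", to $s$. If the index $k$ occurs $m_k$ times in $i$, it now carries $2m_k$ ends. Hence $k$ also occurs $m_k$ times in every rearrangement, and $H$ takes the same value on all of them. This proves the equality.

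A rearrangement pairs the ends at each index, an arrival with the next departure, and it can be recovered from these pairings. Thus $e(i)\le\prod_k(2m_k-1)!!=E[\prod_kg_k^{2m_k}]$. □

**Lemma 2.4.** *Let $c\ge1$, $h\in\mathcal H_c$ and $x\in[a,1]$. Then*

(i) $x^2h(x)^2+q_c(h;x)\le\|h\|_c^2$;

(ii) $q_c(h;x)\le q_c(h;1)=|h|_c^2$;

(iii) *if $h$ is a polynomial and $\mu$ is a probability measure on $[a,1]$,*

$$Q_c(h;x,\mu):=\sum_{j\ge1}c^j\int\big(xx_1\cdots x_j\,h[x,x_1,\dots,x_j]\big)^2d\mu(x_1)\cdots d\mu(x_j)\le q_c(h;x).$$

*Proof.* Put $f=h[x,\cdot]$ and $\rho^2=h(x)^2+c\|f\|_c^2$. In the decomposition

$$h(z)=\{h(x)+(z-1)f(z)\}+(1-x)f(z),$$

the first term has norm $\rho$. Since $c\ge1$, the second has norm at most $(1-x)\rho$. Hence $\|h\|_c\ge x\rho$, which is (i). Applying (i) to $h-h(1)$ gives (ii).

Statement (iii) is trivial for constants. By induction on the degree, and by (i) applied to $f$,

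$$Q_c(h;x,\mu)=cx^2\int\{x_1^2f(x_1)^2+Q_c(f;x_1,\mu)\}\,d\mu(x_1)\le cx^2\|f\|_c^2.\qquad\square$$

**Lemma 2.5.** (Ehlich and Zeller [6]) *Let $x_1,\dots,x_m$ be the zeros of the Chebyshev polynomial of degree $m$, mapped affinely from $[-1,1]$ to $[a,1]$. Every polynomial $f$ of degree at most $k<m$ satisfies*

$$\max_{[a,1]}|f|\le\max_l|f(x_l)|\big/\cos\{k\pi/(2m)\}.$$

## 3. Main results

Given $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_p)$ and a polynomial $h$, associate with each walk the weight

$$H(i)=\sigma_{i_0}\cdots\sigma_{i_j}\,h[\sigma_{i_0},\dots,\sigma_{i_j}].$$

For equivariant estimators it is no restriction to take $\Sigma$ diagonal. In statements about $p/n\to c$, it is understood that $n\to\infty$ and that $c$ is finite.

### 3.1. A lower bound for the dispersion in terms of the mean

**Theorem 3.1.** *Let $n\ge1$, $p\ge2$, and let $\Sigma>0$ be diagonal with distinct eigenvalues. Let $T$ be equivariant with $E_\Sigma[\operatorname{tr}T^2]<\infty$, and let $h$ be the polynomial of degree less than $p$ with $E_\Sigma[T]=h(\Sigma)$. Then, for $r\ne s$,*

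$$D[Z_{rs}]\ \ge\ \sum_{j=1}^{p-1}\frac1{n^{[j]}}\sum_iH(i)^2,\tag{3.4}$$

*where $i$ runs over the paths of length $j$ from $r$ to $s$. Consequently, $V[T]_{rr}$ is at least the same expression with $i$ running over all paths of length $j$ which start at $r$.*

*Proof.* Fix a path $i$ from $r$ to $s$. With $e_k$ the unit vectors, put

$$A(t)=\sum_{l=1}^jt_l(e_{i_{l-1}}e_{i_l}'+e_{i_l}e_{i_{l-1}}'),\qquad\Sigma_t=\Sigma+\Sigma^{1/2}A(t)\Sigma^{1/2},\qquad F(t)=E_{\Sigma_t}[T].$$

Let $Y=\Sigma^{-1/2}X$. For small $t$, the likelihood ratio of $\Sigma_t$ to $\Sigma$ and each of its derivatives in $t$ are bounded by a multiple of $\exp(\operatorname{tr}\{YY'\}/8)$, which is square integrable. Hence $F$ is smooth near $0$ and may be differentiated under the integral. Let $\partial$ denote $\partial^j/\partial t_1\cdots\partial t_j$ at $t=0$. The number $\partial F_{rs}$ will be computed in two ways.

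For small $t$ the eigenvalues of $\Sigma_t$ are distinct, and its eigenvectors are eigenvectors of $F(t)$. Therefore

$$F(t)=\sum_{k=0}^{p-1}\beta_k(t)\Sigma_t^k$$

with unique coefficients. They are smooth because the powers $\Sigma_t^k$ are linearly independent.

Changing the sign of $t_l$ amounts to conjugating $\Sigma_t$ by the diagonal matrix which changes the signs of the coordinates $i_l,\dots,i_j$. By equivariance, each $\beta_k$ is therefore even in each $t_l$. Thus all terms of $\partial F$ in which some $\beta_k$ is differentiated vanish, and $\partial F=\partial h(\Sigma_t)$.

In $(\Sigma_t^k)_{rs}$, a term containing each $t_l$ exactly once must take the steps of the path in their given order, with powers of $\Sigma$ in between. Summing over these powers produces the divided difference of $x^k$. Hence

$$\sqrt{\sigma_r\sigma_s}\;\partial F_{rs}=H(i).\tag{3.5}$$

For the second computation, let $y_1',\dots,y_p'$ be the rows of $Y$, and let $\nabla_k$ be the gradient in $y_k\in\mathbb R^n$. The density $\varphi_t$ of $Y$ satisfies the heat equation $\partial\varphi_t/\partial t_l=\nabla_{i_{l-1}}'\nabla_{i_l}\varphi_t$. At $t=0$ the rows are independent and standard normal. With $\xi_k=y_ky_k'-I_n$, it follows that

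$$\partial\varphi_t/\varphi_0=y_r'\,\xi_{i_1}\cdots\xi_{i_{j-1}}\,y_s .$$

So (3.5) says that $E_\Sigma[Z_{rs}\,y_r'\xi_{i_1}\cdots\xi_{i_{j-1}}y_s]=H(i)$.

For a set $J$ of $j-1$ indices different from $r$ and $s$, let $M_J$ be the sum of the products of the $\xi_k$, $k\in J$, in all $(j-1)!$ orders, with $M_\emptyset=I_n$. Put $L_J=y_r'M_Jy_s$. The $L_J$ have mean zero. They are mutually orthogonal, since an index belonging to only one of two sets contributes an independent centred factor.

All paths with interior $J$ have the same weight $H_J$, so $E[Z_{rs}L_J]=(j-1)!\,H_J$. Lemma 2.3, with $m=n$ and constant weight, gives

$$E[L_J^2]=E[\operatorname{tr}M_JM_J']\le(j-1)!\,E[(g'g)^j]=(j-1)!\,n^{[j]}.$$

By Bessel's inequality, $D[Z_{rs}]\ge\sum_J(j-1)!\,H_J^2/n^{[j]}$, where $j=|J|+1$. This is (3.4). The last statement follows from $V[T]_{rr}=\sum_sD[Z_{rs}]$. □

The theorem applies in particular to $W^+$ when $p>n+3$. Equality holds in (3.4) for $T=W/n$.

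### 3.2. Estimators which attain the bound asymptotically

Let $X_1,\dots,X_n$ be the columns of $X$. For $1\le k\le n$, let $U_k$ be the average of $X_{l_1}X_{l_1}'\cdots X_{l_k}X_{l_k}'$ over all $k$-tuples of distinct indices, and let $U_0=I_p$. For a polynomial $h(x)=\sum_k\beta_kx^k$ of degree at most $n$, put $U_h=\sum_k\beta_kU_k$. This matrix is symmetric and equivariant, and $E[U_h]=h(\Sigma)$ for every $\Sigma$.

**Theorem 3.2.** *Let $h$ be a polynomial of degree $K\le n$, and let $\Sigma\in\mathcal S$.*

(i) *If $c\ge\max\{1,(p+2K)/(n-K+1)\}$, then $V[U_h]\le q_c(h;\Sigma)\le|h|_c^2I_p$.*

*If $h$ is fixed and $p/n\to c\ge1$, then the following hold uniformly in $\Sigma$, $r$, $s$ and $\alpha$.*

(ii) *For $T=U_h$ and diagonal $\Sigma$ with distinct eigenvalues, the two sides of (3.4) differ by $O(n^{-2})$.*

(iii) *For $\alpha\in\mathbb R^p$, $\;D[\alpha'U_h\alpha]\le2p^{-1}\{|h|_c^2+o(1)\}(\alpha'\Sigma^{-1}\alpha)^2$.*

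*Proof.* Let $\Sigma$ be diagonal and write $X_lX_l'=\Sigma+\Sigma^{1/2}\xi_l\Sigma^{1/2}$. The $\xi_l$ are now as in Lemma 2.3 with $m=p$. Expanding the products and collecting powers of $\Sigma$ as in (3.5) gives the Hoeffding decomposition [7]

$$Z-E[Z]=\sum_{j=1}^K\frac1{(n)_j}\sum_{|J|=j}M^{J}.$$

Here $J\subset\{1,\dots,n\}$, and $M^J$ is the matrix of Lemma 2.3 built from the weight $H$ and the $\xi_l$, $l\in J$. Different sets $J$ give uncorrelated terms. Hence, for all $r$ and $s$,

$$D[Z_{rs}]=\sum_{j=1}^K\frac1{(n)_j}\sum_ie(i)H(i)^2,\tag{3.6}$$

where $i$ runs over all walks of length $j$ from $r$ to $s$.

To prove (i), sum (3.6) over $s$ and insert the bound for $e(i)$. Write $g=\|g\|\theta$ and $\mu_\theta=\sum_k\theta_k^2\delta_{\sigma_k}$. The variables $\|g\|$ and $\theta$ are independent, $E[p\theta_r^2]=1$, and

$$E\|g\|^{2j+2}/(n)_j=p(p+2)\cdots(p+2j)/(n)_j\le pc^j\qquad(j\le K).$$

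Therefore $V[U_h]_{rr}\le E[p\theta_r^2\,Q_c(h;\sigma_r,\mu_\theta)]$. As $V[U_h]$ is diagonal, Lemma 2.4 gives (i).

Now let $h$ be fixed, so that $e(i)$ and $H(i)$ are bounded. Call a walk regular if its interior indices are distinct and differ from $r$ and $s$. A regular walk has $e(i)=1+\delta_{rs}$, the factor two coming from reversal. There are $O(p^{j-2})$ other walks, and they contribute $O(n^{-2})$ to (3.6). Since $1/(n)_j-1/n^{[j]}=O(n^{-j-1})$, statement (ii) follows.

For (iii), let $\mu=p^{-1}\sum_k\delta_{\sigma_k}$ and $f=h[\sigma_r,\cdot]$. The same count and Lemma 2.4 give

$$\frac{pD[Z_{rs}]}{1+\delta_{rs}}\le c\sigma_r^2\{\sigma_s^2f(\sigma_s)^2+Q_c(f;\sigma_s,\mu)\}+o(1)\le c\sigma_r^2\|f\|_c^2+o(1)\le|h|_c^2+o(1).$$

Let $r\ne s$. In the expansion of the covariance of $Z_{rr}$ and $Z_{ss}$, a walk from $r$ to $r$ contributes only if its steps can be rearranged into a walk from $s$ to $s$. It must then visit $s$. There are $O(p^{j-2})$ such walks, each with a bounded number of rearrangements, so this covariance is $O(n^{-2})$. All other covariances between different entries of the upper triangle of $Z$ vanish, by changing the sign of one coordinate.

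Hence $D[u'Zu]\le2p^{-1}\{|h|_c^2+o(1)\}(u'u)^2$. Take $u=\Sigma^{-1/2}\alpha$. □

### 3.3. The attainable bounds for mean and dispersion

Equality holds in Lemma 2.4 (iii) when $\mu$ is the unit mass at $1$. Accordingly, Theorem 3.1 will be applied with most eigenvalues near $1$, while the remaining ones test the mean on $[a,1)$.

**Lemma 3.3.** *Let $T$ be equivariant with $E[\operatorname{tr}T^2]$ bounded on $\mathcal S$. Let $x_1,\dots,x_m\in[a,1)$ be distinct, $m\le p-2$, and put $x_{m+1}=\dots=x_p=1$. Then there are a polynomial $h$, numbers $\tau_r$, and a sequence of diagonal matrices in $\mathcal S$ along which*

$$(\sigma_r,\ E[T]_{rr},\ V[T]_{rr})\to(x_r,\ h(x_r),\ \tau_r),\qquad r=1,\dots,p,$$

*and*

$$\tau_r\ge x_r^2\sum_{j=1}^{p-m-1}w_j\,h[x_r,1^j]^2,\qquad w_j=\frac{(p-m-1)_j}{n^{[j]}}.\tag{3.7}$$

*Proof.* Take diagonal matrices in $\mathcal S$ with distinct eigenvalues which converge to $\operatorname{diag}(x_1,\dots,x_p)$, and consider the corresponding polynomials of Theorem 3.1. Their Newton coefficients $h[\sigma_1,\dots,\sigma_k]$ are bounded along the sequence. For $k=1$ this holds because the mean is bounded. For $k>1$ it follows from (3.4) and $\sigma_r\ge a$.

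Along a subsequence, the polynomials and the numbers $V[T]_{rr}$ therefore converge. In the bound for $V[T]_{rr}$, keep only the paths with $i_1,\dots,i_j>m$. There are at least $(p-m-1)_j$ of them. Divided differences of polynomials are continuous in the coefficients and the nodes, so (3.7) follows in the limit. □

**Lemma 3.4.** *Let $p/n\to c\ge1$. Let $T_n$ be equivariant, with the spectral norm of $E[T_n]$ bounded uniformly in $n$ and $\Sigma\in\mathcal S$, and with*

$$\tau=\limsup_n\,\sup_{\mathcal S}\,p^{-1}\operatorname{tr}V[T_n]<\infty.$$

*Let $\Psi(x,y,t)$ be continuous on $[a,1]\times\mathbb R\times[0,\infty)$ and nondecreasing in $t$. Suppose that*

$$\Psi(\sigma_r,E[T_n]_{rr},V[T_n]_{rr})\le o(1)$$

*uniformly in $r$ and in diagonal $\Sigma\in\mathcal S$. Then some $h\in\mathcal H_c$ satisfies $|h|_c^2\le\tau$ and $\Psi(x,h(x),q_c(h;x))\le0$ on $[a,1]$.*

*Proof.* Take a dense sequence of distinct points in $[a,1)$. Apply Lemma 3.3 to its first $m=\lfloor\sqrt n\rfloor$ points, and call the resulting polynomial $h^{(n)}$. Then $w_j\to c^j$ for fixed $j$. Moreover, $w_j\ge c_n^j$ for $j\le m+1$, where $c_n=(p-2m-1)/(n+2m)\to c$.

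Averaging (3.7) over $r>m$ shows that the Taylor coefficients at $1$ satisfy

$$\sum_{j=1}^mc_n^j\,(h^{(n)}_j)^2\le\tau+o(1).$$

The value $h^{(n)}(1)$ is bounded. Along a subsequence, every coefficient therefore converges, and the limits define $h\in\mathcal H_c$ with $|h|_c^2\le\tau$. Since $(1-a)/\sqrt{c_n}$ has a limit less than one, the Taylor polynomial $f^{(n)}$ of $h^{(n)}$ of degree $m$ converges to $h$ on $[a,1]$.

Let $x$ be a point of the dense sequence. Each $\tau_r$ is $O(p)$, so (3.7) gives, for large $n$,

$$|h^{(n)}(x)-f^{(n)}(x)|=(1-x)^{m+1}\,|h^{(n)}[x,1^{m+1}]|\le O(\sqrt p)\Big(\frac{1-a}{\sqrt{c_n}}\Big)^{m+1}\to0 .$$

Thus $h^{(n)}(x)\to h(x)$. For fixed $j$, the number $h^{(n)}[x,1^j]$ is a fixed linear combination of $h^{(n)}(x)$ and finitely many Taylor coefficients, so it converges to $h[x,1^j]$. By (3.7) and the assumptions on $\Psi$, for every $k$,

$$\Psi\Big(x,\ h(x),\ x^2\sum_{j=1}^kc^jh[x,1^j]^2\Big)\le0 .$$

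By continuity this extends to all $x\in[a,1]$. Let $k\to\infty$. □

**Theorem 3.5.** *Let $p/n\to c\ge1$, and let $f_-$, $f_+$ and $v$ be continuous on $[a,1]$. The following are equivalent.*

(i) *There are estimators $T_n$ and numbers $\eta_n\to0$ such that, for all $\Sigma\in\mathcal S$,*

$$f_-(\Sigma)-\eta_nI_p\le E[T_n]\le f_+(\Sigma)+\eta_nI_p,\qquad V[T_n]\le v(\Sigma)+\eta_nI_p .$$

(ii) *There is $h\in\mathcal H_c$ such that $f_-(x)\le h(x)\le f_+(x)$ and $q_c(h;x)\le v(x)$ on $[a,1]$.*

*Proof.* Assume (i). By Lemma 2.2 the $T_n$ may be taken equivariant. Lemma 3.4 with $\Psi=\max\{f_-(x)-y,\ y-f_+(x),\ t-v(x)\}$ gives (ii).

Assume (ii), and let $f_K$ be the Taylor polynomial of $h$ of degree $K$. By Lemma 2.4 (ii), $q_c(\bullet;x)^{1/2}$ is a seminorm dominated by $|\bullet|_c$. Hence $f_K\to h$ and $q_c(f_K;\cdot)\to q_c(h;\cdot)$ uniformly on $[a,1]$.

For fixed $K$, Theorem 3.2 (i) gives $V[U_{f_K}]\le q_c(f_K;\Sigma)+o(1)I_p$ uniformly on $\mathcal S$, because $q_c(f_K;x)$ is a polynomial in $c$ and $x$. Thus $T_n=U_{f_K}$ satisfies (i) if $K=K(n)$ tends to infinity slowly enough. □

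Taking $f_-=f_+=f$ shows that $f(\Sigma)$ can be estimated on $\mathcal S$ with vanishing bias and bounded $V[T_n]$ exactly when $f$ extends to an element of $\mathcal H_c$. The least constant bound $v$ is then $|f|_c^2$. For example, at $c=1$ it equals $\pi^2/6$ for $\log\Sigma$, whereas no finite bound exists for $\Sigma^{-1/2}$ or $\Sigma^{-1}$.

### 3.4. The least dispersion of an estimator of $\Sigma^{-1}$

**Theorem 3.6.** *Let $\varepsilon>0$ be fixed and $p/n\to c\ge1$. Then $\mathcal V_{n,p}(\varepsilon)\to v_c(\varepsilon)$. The limit is the same if $\lambda_1(V[T])$ in the definition of $\mathcal V_{n,p}$ is replaced by either of*

$$\frac1p\operatorname{tr}\{(\Sigma\otimes\Sigma)D[T]\},\qquad\frac p2\max_{\alpha\ne0}\frac{D[\alpha'T\alpha]}{(\alpha'\Sigma^{-1}\alpha)^2}.\tag{3.8}$$

*Proof.* The infimum in (1.3) is finite and may be restricted to polynomials. Indeed, by Weierstrass' theorem some polynomial $f$ satisfies the constraint strictly. If $h\in\mathcal H_c$ satisfies the constraint, then $(1-\eta)h+\eta f$ satisfies it strictly for $0<\eta<1$, and so do its Taylor polynomials of high degree. These approach $h$ in $\mathcal H_c$ as $\eta\to0$ and the degree grows.

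For a polynomial $h$ satisfying the constraint, $U_h$ satisfies (1.2). Theorem 3.2 (i) and (iii) then show that the upper limit is at most $v_c(\varepsilon)$ under all three criteria.

For $u$ uniform on the unit sphere and $M$ symmetric,

$$E[(u'Mu)^2]=\frac{2\operatorname{tr}M^2+(\operatorname{tr}M)^2}{p(p+2)}.$$

Consequently, all three criteria are at least $\operatorname{tr}V[T]/(p+2)$, and it suffices to prove the lower bound for the first criterion in (3.8). Along a subsequence which realizes the lower limit, choose estimators that are optimal up to $o(1)$. They may be taken equivariant by Lemma 2.2. Lemma 3.4 with $\Psi=|xy-1|-\varepsilon$ completes the proof. □

In the ordering $\preceq$ of [8], the theorem says that the best bound of the form $D[T]\preceq(2v/p)\,\Sigma^{-1}\otimes\Sigma^{-1}$ on $\mathcal S$ which is compatible with (1.2) has $v\to v_c(\varepsilon)$.

To describe $v_c(\varepsilon)$ for small $\varepsilon$, put $d=1-a$, $P(t)=t(t-d)(c-dt)$ and

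$$A_1=\int_d^1P(t)^{-1/2}\,\mathrm dt,\qquad A_2=\int_1^{\sqrt c}P(t)^{-1/2}\,\mathrm dt,\qquad\gamma=\gamma(c)=A_2/A_1 .$$

The next proof uses two classical tools, the two-constants theorem and the analogue of Chebyshev polynomials for a doubly connected domain.

**Theorem 3.7.** *Let $a$ and $c$ be fixed, and let $\varepsilon\to0$.*

(i) *If $c>1$, then $\varepsilon^{2\gamma}v_c(\varepsilon)$ stays between two positive constants.*

(ii) *If $c=1$, then $v_1(\varepsilon)=(aA_1)^{-1}\log(1/\varepsilon)+O(1)$.*

*Proof.* Use the variable $y=1-z$ and put $R(y)=1-zh(z)$. Then $R(1)=1$, and the constraint in (1.3) reads $|R|\le\varepsilon$ on $[0,d]$. The norm $\|\bullet\|_c$ is the root mean square on the circle $C=\{|y|=\sqrt c\}$. Under the constraint, $\|h\|_c^2-|h|_c^2=h(1)^2$ is bounded, so it is enough to study $\|h\|_c^2$.

On the disc $|y|<c/d$ with the slit $[0,d]$ removed, $P^{-1/2}$ has a holomorphic branch which is positive on $(d,c/d)$. Put $G(y)=\int_d^yP(t)^{-1/2}\,\mathrm dt$. When continued from $d$, the function $G$ takes opposite, purely imaginary values on the two sides of the slit. Its period around the slit is $2\pi\mathrm i/\kappa$, where $\pi/\kappa=\int_0^d|P(t)|^{-1/2}\,\mathrm dt$.

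On $C$ one has $P(t)=t^2|t-d|^2$, so the differential of $G$ along $C$ is purely imaginary. Hence $\operatorname{Re}G$ is single valued and harmonic, equals $0$ on the slit, and equals $A_1+A_2$ on $C$. In the domain between the slit and $C$, the harmonic measure of the slit seen from $y$ is therefore

$$\omega(y)=1-\operatorname{Re}G(y)/(A_1+A_2).$$

Let $\nu_y$ be the remaining part of the harmonic measure. It lives on $C$, has mass $1-\omega(y)$, and is dominated by the Poisson measure $\Pi_y$ of the full disc. For a polynomial $h$ satisfying the constraint, subharmonicity gives

$$\log|R(y)|\le\omega(y)\log\varepsilon+\int_C\log|R|\,\mathrm d\nu_y.\tag{3.9}$$

For the upper bounds, let $k$ be the least positive integer with $2e^{-k\kappa A_1}\le\varepsilon$, and put

$$R_k(y)=\cosh\{k\kappa G(y)\}/\cosh(k\kappa A_1).$$

This function is single valued and continuous across the slit. It is therefore holomorphic for $|y|<c/d$, and it is real on the real axis. Moreover, $R_k(1)=1$, $|R_k|\le\varepsilon$ on $[0,d]$, and $|R_k|\le e^{k\kappa A_2}$ on $C$. Thus $h^*=(1-R_k)/(1-y)$ belongs to $\mathcal H_c$ and satisfies the constraint. Note that $k\kappa A_1=\log(1/\varepsilon)+O(1)$.

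(i) On $C$ one has $\sqrt c-1\le|1-y|\le\sqrt c+1$. Hence

$$\|h^*\|_c\le(1+e^{k\kappa A_2})/(\sqrt c-1)=O(\varepsilon^{-\gamma}).$$

Conversely, take $y=1$ in (3.9). The density of $\Pi_1$ is bounded, so Jensen's inequality gives

$$0\le\omega(1)\log\varepsilon+\{1-\omega(1)\}\log(b\|R\|_c),$$

where $b$ depends only on $a$ and $c$. Since $\omega(1)/\{1-\omega(1)\}=\gamma$, it follows that $b^{-1}\varepsilon^{-\gamma}\le\|R\|_c\le1+(1+\sqrt c)\|h\|_c$.

(ii) Now $A_2=0$, $G'(1)=1/a$, and $h=R[1,\cdot]$ in the variable $y$. For $d<y<1$, the form of the Poisson kernel gives

$$\int_C|R|^2\,\mathrm d\Pi_y-R(y)^2=\int_C|R-R(y)|^2\,\mathrm d\Pi_y=(1-y^2)\,\|R[y,\cdot]\|_1^2.\tag{3.10}$$

For $R=R_k$ the left side is at most $1-R_k(y)^2$. Dividing by $1-y^2$ and letting $y\uparrow1$ yields $\|h^*\|_1^2\le R_k'(1)\le k\kappa/a$. This is the upper bound.

Conversely, insert $\log|R|\le(|R|^2-1)/2$ in the integral in (3.9), and use $\nu_y\le\Pi_y$ and (3.10). The result is

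$$\omega(y)\{\log(1/\varepsilon)-\tfrac12\}\le\tfrac12\{R(y)^2-1\}-\log|R(y)|+\tfrac12(1-y^2)\|R[y,\cdot]\|_1^2 .$$

The first two terms on the right sum to $O((1-y)^2)$, and $\omega(y)/(1-y)\to1/(aA_1)$ as $y\uparrow1$. Hence $\|h\|_1^2\ge\{\log(1/\varepsilon)-\frac12\}/(aA_1)$. □

Because Theorem 3.1 and Theorem 3.2 (i) hold for finite $n$, the bias may also be allowed to decrease with the sample size.

**Theorem 3.8.** *Let $p/n\to c>1$, $\varepsilon_n\to0$ and $\log(1/\varepsilon_n)=o(n)$. Then $\mathcal V_{n,p}(\varepsilon_n)=\varepsilon_n^{-2\gamma(c)+o(1)}$.*

*Proof.* Write $\varepsilon=\varepsilon_n$, fix $1<c_1<c<c_2$, and let $n$ be large.

By Theorem 3.7, there is $h$ with $|xh(x)-1|\le\varepsilon/2$ on $[a,1]$ and $|h|_{c_2}^2=O(\varepsilon^{-2\gamma(c_2)})$. Its Taylor polynomial $f$ of degree $K$ differs from it on $[a,1]$ by at most $|h|_{c_2}d^{K+1}/a$. This is at most $\varepsilon/2$ for some $K=O(\log(1/\varepsilon))=o(n)$. Then $U_f$ satisfies (1.2), and Theorem 3.2 (i) gives $\mathcal V_{n,p}(\varepsilon)=O(\varepsilon^{-2\gamma(c_2)})$.

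For the converse, put $v=\mathcal V_{n,p}(\varepsilon)+1$. Choose an equivariant $T$ which satisfies (1.2) and $V[T]\le vI_p$ on $\mathcal S$. By the bound just proved, there is $K=o(n)$ with $d^{K+1}\sqrt v\le\varepsilon$. Apply Lemma 3.3 to the $m=2K+2$ nodes of Lemma 2.5, and let $f$ be the Taylor polynomial of degree $K$ of the resulting $h$.

Since $w_j\ge c_1^j$ for $j\le K+1$, (3.7) with $r=p$ gives $|f|_{c_1}^2\le v$. At each node $x$, (1.2) and (3.7) give

$$|xf(x)-1|\le\varepsilon+d^{K+1}x\,|h[x,1^{K+1}]|\le\varepsilon+d^{K+1}\sqrt v\le2\varepsilon .$$

By Lemma 2.5, $|xf(x)-1|\le3\varepsilon$ on all of $[a,1]$. Hence $v\ge v_{c_1}(3\varepsilon)$, which is of order $\varepsilon^{-2\gamma(c_1)}$. Let $c_1$ and $c_2$ tend to $c$, and use the continuity of $\gamma$. □

### 3.5. Averages over independent samples

Suppose that an estimator $T$ is computed on each of $N$ independent copies of $X$, and let $\bar T$ be the average. If $\delta$ is a known difference of two group means, then $\bar T\delta$ estimates the discriminant direction $\Sigma^{-1}\delta$. The minimax relative error is

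$$\mathcal R_{n,p}(N)=\inf_T\,\sup_{\Sigma\in\mathcal S}\,\sup_{\delta\ne0}\frac{E[(\bar T\delta-\Sigma^{-1}\delta)'\Sigma(\bar T\delta-\Sigma^{-1}\delta)]}{\delta'\Sigma^{-1}\delta}.$$

**Corollary 3.9.** *For fixed $N\ge1$ and $p/n\to c\ge1$,*

$$\mathcal R_{n,p}(N)\to\rho_c(N)=\inf_{h\in\mathcal H_c}\,\max_{a\le x\le1}\big\{(xh(x)-1)^2+N^{-1}q_c(h;x)\big\}.$$

*As $N\to\infty$, $\rho_c(N)$ is of exact order $N^{-1/(1+\gamma)}$ if $c>1$, and $\rho_1(N)\sim(2aA_1)^{-1}N^{-1}\log N$.*

*Proof.* The supremum over $\delta$ equals $\lambda_1(B[T]^2+V[T]/N)$. The upper bound for the limit follows from Theorem 3.5 with $f_-=f_+=h$ and $v=q_c(h;\cdot)$. This $v$ is continuous, being a uniform limit of polynomials.

Let $\rho$ be the lower limit of $\mathcal R_{n,p}(N)$. Along a subsequence which realizes it, choose estimators that are optimal up to $o(1)$. Their means and dispersions are bounded, because $T=0$ has error one. By Lemma 2.2 they may be taken equivariant. Lemma 3.4 with $\Psi=(xy-1)^2+t/N-\rho$ gives $\rho_c(N)\le\rho$.

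Finally, Lemma 2.4 (ii) implies

$$\inf_{\varepsilon>0}\max\{\varepsilon^2,\ v_c(\varepsilon)/N\}\le\rho_c(N)\le\inf_{\varepsilon>0}\{\varepsilon^2+v_c(\varepsilon)/N\},$$

and Theorem 3.7 gives the stated rates. □

If the $N$ Wishart matrices are added before inversion, the unbiased multiple of the inverse has limiting error $c/(N-c)$ for $N>c$. Thus, for $c\ge1$, averaging substitutes computed on the separate samples cannot recover the rate $1/N$, whichever substitute is used.
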